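\documentclass[a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,parskip}
\usepackage[authoryear,square]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\repu}{RePU}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\soft}{SoftPlus}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\FS}{\mathscr{F}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\RP}[1]{\B_{\repu_{#1}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Necessary and sufficient conditions for embeddings\\ between Barron spaces}
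\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Every activation function defines a Barron space of infinitely wide shallow networks. We give necessary and sufficient conditions for embeddings between these spaces, with constants independent of the dimension. For each real order $s>0$, there is a smallest Barron space among those of non-polynomial activation functions, and $\tanh$ generates it. We characterize the activation functions that generate this space, the space of the rectified power unit $\repu_s$, or the closure of the polynomials in the latter. It follows that the usual non-oscillating Lipschitz activation functions produce exactly three spaces, $\B_{\tanh}\subsetneq\B_{\soft}\subsetneq\B_{\relu}$. We also characterize the spectral Barron spaces contained in a given Barron space.

\medskip\noindent\textbf{keywords:} Neural networks, activation functions, Barron spaces, Besov spaces, rectified power unit
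\end{abstract}

\section{Introduction}
An infinitely wide shallow network with activation function $\sigma:\R\to\R$ and finite signed parameter measure $\mu$ computes
\begin{equation}\label{eq:network}
f(x)=\int_{\R^{d+1}}\sigma(\ip{x}{w}+b)\,d\mu(w,b),\qquad x\in\X:=[-1,1]^d.
\end{equation}
We say that $\sigma$ has \emph{order} $s>0$ if it is continuous and $|\sigma(x)|\lesssim(1+|x|)^s$. Its \emph{Barron space} $\B^s_\sigma$ consists of the functions with finite norm
\begin{equation}\label{eq:norm}
\norm{f}_{\B^s_\sigma}=\inf\int_{\R^{d+1}}(1+\norm{w}_{\ell^1}+|b|)^s\,d|\mu|(w,b),
\end{equation}
where $\mu$ runs through the representations \eqref{eq:network} of $f$. For Lipschitz $\sigma$, the usual Barron space is $\B_\sigma:=\B^1_\sigma$. For $\repu_s(x)=\max(0,x)^s$ we write $\RP{s}:=\B^s_{\repu_s}$, and $\relu=\repu_1$.

Many activation functions are in use, and it is natural to ask how many different spaces they produce. Sufficient conditions for embeddings cannot settle this. One also needs to know when an embedding fails and when it can be reversed.

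\subsection{Related work}
Our starting point is Theorem 1 of \citet{HSSB}. For Lipschitz $\phi$ and $\psi$, it gives $\B_\phi\hookrightarrow\B_\psi$ if $\phi(x)=\int\psi(wx+b)\,d\gamma(w,b)$ on all of $\R$ for a finite measure $\gamma$ with finite first moment. It has four further points:
\begin{enumerate}
\item $\B_\psi\hookrightarrow\B_{\relu}$ if $\psi\in C^1(\R)$ and $\partial^2\psi\in L^1(\R)$;
\item an analogue for $\repu_s$, under conditions on Caputo derivatives and for bounded parameter sets;
\item $\RP{r}\hookrightarrow\RP{s}$ for $r\ge s\ge0$;
\item the spectral Barron space $\B_{\FS,m+1}$ embeds into $\RP{m}$ for integers $m\ge1$.
\end{enumerate}
These extend results of \citet{LMW} and \citet{CPV}. Heeringa et al.\ remark that at integer orders the derivatives may be measures, and they propose higher exponents in the norm, as in \eqref{eq:norm}. They rule out some embeddings by comparing differentiability, which cannot separate smooth activation functions such as $\tanh$ and $\soft(x)=\log(1+\e^x)$.

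\citet{LZ} allow general weights in the norm. Their Theorem 2.9 gives an embedding whenever a measurable kernel represents each neuron of one space in the other at controlled cost. \citet{NN} define spaces by closed convex hulls, and show that GELU, SiLU and similar functions then give the same space as $\relu$. For integer $s$, the univariate space $\RP{s}$ is described in \citep{SX23}, and sharp comparisons with Besov spaces are proven in \citep{LW}. H\"older and Sobolev embeddings for fractional $s$ are in \citep{VW}.

For spectral spaces, \citet{SX20} obtain approximation rates with general activation functions. \citet{Wu} proves $\B_{\FS,s+1}\hookrightarrow\RP{s}\hookrightarrow\B_{\FS,s-\delta}$ with dimension-free constants for integer $s$, and conjectures this for real $s$. The optimality of $s+1$ for $s=1$ is due to \citet{CPV}.

We borrow several ideas. Push-forwards of product measures are used as in \citep{HSSB}. Lemma \ref{lem:ridgelet} is a form of the ridgelet reconstruction formula \citep{Mur,Can,SM}. Proposition \ref{prop:minimal} is modelled on the minimality of the Besov spaces $B^\alpha_{1,1}$ under translations and dilations, known from the bump algebra of \citet{Mey}. The role of a non-zero total mass below parallels affine synthesis onto $L^1$, see \citep{BL}.

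\subsection{Our contribution}
We replace the sufficient conditions above by characterizations. To state them, fix $s>0$ and put $n=\lfloor s\rfloor+1$ and $I=[-1,1]$. For a space $Y$ of functions on $\X$, let $Y(I)$ be its version for $d=1$. Let $\B^\circ_s$ be the closure of the polynomials in $\RP{s}$. Let $\V^s_\sigma$ be the \emph{variation space}, whose unit ball is the closure in $C(\X)$ of the unit ball of $\B^s_\sigma$.

With $\Delta_hf=f(\cdot+h)-f$, define the Besov seminorm on an interval $J$ by
\begin{equation}
[f]_{s,J}=\int_0^\infty\frac{\omega_{n+1}(f,h;J)}{h^{s+2}}\,dh,\qquad
\omega_m(f,h;J)=\sup_{0<u\le h}\int_{J\cap(J-mu)}|\Delta_u^mf(x)|\,dx.
\end{equation}
Put $\rho_0(x)=|x|^s$ and $\rho_1(x)=\sgn(x)|x|^s$. Let $E_s$ be the set of $j\in\{0,1\}$ for which $\rho_j$ is not a polynomial. It has one element if $s$ is an integer, and two otherwise. Finally, fix a real $\chi\in C_c^\infty(-1,1)$ with integral $1$, and put
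\begin{equation}
M_\sigma(\lambda)=\sup_{a,b\in\R}\,(1+|a|+|b|)^{-s}\Big|\int\sigma(ax+b)\chi(x)\e^{-i\lambda x}\,dx\Big|.
\end{equation}

\begin{theorem}\label{th:main}
Let $\phi$ and $\psi$ have orders $t$ and $s$. Then $\B^t_\phi\hookrightarrow\B^s_\psi$ if and only if
\begin{equation}\label{eq:constant}
\sup_{R>0}\,(1+R)^{-t}\norm{\phi(R\,\cdot)}_{\B^s_\psi(I)}<\infty,
\end{equation}
and this supremum is the norm of the embedding in every dimension.

Moreover, the following hold for every non-polynomial $\sigma$ of order $s$, with embedding constants independent of $d$.
\begin{enumerate}
\item $\B^s_{\tanh}\hookrightarrow\B^s_\sigma$. The two spaces are equal if and only if $[\sigma]_{s,\R}<\infty$.
\item $\B^s_\sigma\hookrightarrow\RP{s}$ if and only if there are finite signed measures $\nu_j$ on $\R$, $j\in E_s$, with
\begin{equation}\label{eq:M}
\Delta_h^n\sigma=\sum_{j\in E_s}(\Delta_h^n\rho_j)*\nu_j\qquad\text{for all }h>0.
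\end{equation}
For any such measures:
\begin{enumerate}
\item $\B^s_\sigma=\RP{s}$ if and only if each $\nu_j$ has an atom;
\item $\B^\circ_s\hookrightarrow\B^s_\sigma$ if and only if $\V^s_\sigma=\RP{s}$, and this holds if and only if each $\nu_j$ has an atom or satisfies $\nu_j(\R)\ne0$;
\item $\B^s_\sigma\hookrightarrow\B^\circ_s$ if and only if each $\nu_j$ is absolutely continuous.
\end{enumerate}
\item $\RP{r}\hookrightarrow\B^s_\sigma$ for all $r>s$, and the inclusion is strict.
\item For $r>0$, $\B_{\FS,r}\hookrightarrow\B^s_\sigma$ if and only if $\liminf_{\lambda\to\infty}\lambda^rM_\sigma(\lambda)>0$. This always holds for $r\ge s+1$. Under \eqref{eq:M} it holds for no smaller $r$.
\end{enumerate}
\end{theorem}

The hypothesis of \citet{HSSB} asks for one representation of $\phi$ on $\R$, whereas \eqref{eq:constant} allows a different one on each interval $[-R,R]$. Point 2 turns their first two points into an equivalence, for all real orders and unbounded parameters, and decides when the spaces coincide. Points 3 and 4 extend their last two points, at positive orders, from $\repu_s$ to every non-polynomial target. Point 1 has no counterpart there. For Lipschitz activation functions the conditions become simple.

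\begin{theorem}\label{th:lip}
We have $\B_{\tanh}\subsetneq\B_{\soft}\subsetneq\B_{\relu}$, and $\B_{\soft}$ is the closure of the polynomials in $\B_{\relu}$. Every non-affine Lipschitz $\sigma$ satisfies $\B_{\tanh}\hookrightarrow\B_\sigma$ and the following equivalences.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c}
\psi&\B_\sigma\hookrightarrow\B_\psi\text{ if and only if}&\B_\sigma=\B_\psi\text{ if and only if, in addition,}\\\hline
\tanh&[\sigma]_{1,\R}<\infty&\text{(no further condition)}\\
\soft&\partial^2\sigma\in L^1(\R)&\partial\sigma(+\infty)\ne\partial\sigma(-\infty)\\
\relu&\partial^2\sigma\text{ is a finite measure}&\sigma\notin C^1(\R)
\end{array}
\]
\end{theorem}

Section \ref{sec:general} proves the first statement of Theorem \ref{th:main} and point 1. Section \ref{sec:repu} proves points 2 and 3, Section \ref{sec:lip} proves Theorem \ref{th:lip}, and Section \ref{sec:spectral} proves point 4.

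\subsection{Notation}
We write $\theta_{w,b}=\norm{w}_{\ell^1}+|b|$. The finite signed measures on $\R$ form $\M(\R)$, $\norm{\mu}$ is the total variation norm, and $\Theta_\#\mu$ is a push-forward. Derivatives are distributional. A function outside a space has infinite norm in it. The polynomials on $\R$ of degree less than $n$ form $\Pi$. Recall that a continuous function on an interval belongs to $\Pi$ exactly when all its $n$th differences vanish. The Fourier transform is $\hat f(\xi)=(2\pi)^{-d}\int f(x)\e^{-i\ip{x}{\xi}}dx$. Constants in $\lesssim$ may depend on the activation functions, the orders and fixed auxiliary functions.

\section{Embeddings between Barron spaces for general activation functions}\label{sec:general}
We first reduce embeddings to dimension one, and then identify the smallest Barron space.

\subsection{Barron spaces}
The space $\B^s_\sigma$ is the quotient of a weighted space of measures by the kernel of a bounded map into $C(\X)$, so it is a Banach space. So is $\V^s_\sigma$, because its unit ball is closed, bounded and absolutely convex in $C(\X)$. All our spaces embed into $C(\X)$. By the closed graph theorem, any inclusion between them is an embedding.

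For $\repu_s$ we may push $\theta_{w,b}^s\,\mu$ forward along $(w,b)\mapsto(w,b)/\theta_{w,b}$. Thus every $f\in\RP{s}$ is represented by a measure on the compact set $\{\theta_{w,b}=1\}$ with total variation at most $2\norm{f}_{\RP{s}}$. Weak* compactness then gives $\V^s_{\repu_s}=\RP{s}$, with constants independent of $d$. The same push-forward shows that \eqref{eq:norm} is within a factor $2^s$ of the norm with weight $\theta_{w,b}^s$ used in \citep{HSSB}.

\subsection{Reduction to one dimension}
In this subsection $Y$ is one of $\B^s_\psi$, $\V^s_\psi$ and $\B^\circ_s$.

\begin{lemma}\label{lem:lift}
If $g\in Y(I)$ and $\mu$ is a finite measure on $\{\theta_{w,b}\le1\}$, then
\[
\Big\lVert\int g(\ip{\cdot}{w}+b)\,d\mu(w,b)\Big\rVert_Y\le\norm{g}_{Y(I)}\norm{\mu}.
\]
Furthermore, $f\mapsto f(\cdot,0,\dots,0)$ is a contraction from $Y$ to $Y(I)$.
\end{lemma}
\begin{proof}
Let $Y=\B^s_\psi$ and let $\gamma$ represent $g$. The integral is represented by $\Theta_\#(\gamma\otimes\mu)$, where
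\[
\Theta((a,c),(w,b))=(aw,ab+c),
\]
and $\theta_{aw,ab+c}\le|a|+|c|$. For the restriction, push forward along $(w,b)\mapsto(w_1,b)$. Both operations are continuous in the uniform norm and map polynomials to polynomials, which gives the other two cases.
\end{proof}

\begin{proposition}\label{prop:reduction}
Let $\phi$ have order $t$ and put $C=\sup_{R>0}(1+R)^{-t}\norm{\phi(R\,\cdot)}_{Y(I)}$. Then $\B^t_\phi\hookrightarrow Y$ if and only if $C<\infty$, and the embedding has norm $C$.
\end{proposition}
\begin{proof}
The function $x\mapsto\phi(Rx_1)$ has norm at most $(1+R)^t$ in $\B^t_\phi$. By restriction, the norm of an embedding is at least $C$.

Conversely, let $C<\infty$ and $\delta>0$, and let $\mu$ represent $f\in\B^t_\phi$. For $k\ge1$ let $\mu_k$ be the restriction of $\mu$ to $\{(k-1)\delta\le\theta_{w,b}<k\delta\}$. Apply Lemma \ref{lem:lift} to $g=\phi(k\delta\,\cdot)$ and to the push-forward of $\mu_k$ along $(w,b)\mapsto(w,b)/(k\delta)$. Summing in the Banach space $Y$ gives
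\[
\norm{f}_Y\le C\sum_{k\ge1}(1+k\delta)^t\norm{\mu_k}\le C(1+\delta)^t\int(1+\theta_{w,b})^t\,d|\mu|.
\]
Take the infimum over $\mu$ and let $\delta\to0$.
\end{proof}

This proves the first statement of Theorem \ref{th:main}. By Lemma \ref{lem:lift}, $\norm{\phi(R\,\cdot)}_{Y(I)}$ is nondecreasing in $R$, so finiteness of $C$ only has to be checked for large $R$.

\subsection{The smallest Barron space}
The following identity is proven in the appendix.

\begin{lemma}\label{lem:ridgelet}
Let $G$ be a Schwartz function and $u\in C_c^\infty(0,\infty)$. Put
\[
\eta(y)=\int u(z)\e^{-izy}\,dz,\qquad k(a,b)=\int z\,u(z)\,\hat G(az)\,\e^{-izb}\,dz.
\]
For each $N$, $\sup_{a,b}(1+|a|+|b|)^N|k(a,b)|$ is bounded by a Schwartz seminorm of $G$. For every continuous $g$ of polynomial growth,
\begin{equation}\label{eq:ridgelet}
\iint g(ax+b)\,k(a,b)\,da\,db=G(x)\int g(y)\eta(y)\,dy,\qquad x\in\R.
\end{equation}
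\end{lemma}

Let $\sigma$ be non-polynomial of order $s$. The support of the distribution $\hat\sigma$ is symmetric and not contained in $\{0\}$, so some $u$ gives $\int\sigma\eta\ne0$. Divide \eqref{eq:ridgelet} with $g=\sigma$ by this number and take real parts. For every real Schwartz function $G$ we obtain
\begin{equation}\label{eq:schwartz}
\norm{G(R\,\cdot)}_{\B^s_\sigma(I)}\le C_G(1+R)^s,
\end{equation}
where $C_G$ is a Schwartz seminorm of $G$. On $C_c^\infty(-2,2)$ this seminorm is bounded by some $C^N$ norm. By extension, mollification and completeness,
\begin{equation}\label{eq:smooth}
C^N(I)\hookrightarrow\B^s_\sigma(I)\qquad\text{for large }N.
\end{equation}

The Besov space $B^{s+1}_{1,1}(I)$ has norm $\norm{f}_{L^1(I)}+[f]_{s,I}$. We use its extension theorem and Littlewood--Paley description \citep{DS,Tri} in the following form. Every $f$ in this space is the restriction to $I$ of a sum $\sum_{k\ge0}f_k$ of real functions with
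\begin{equation}\label{eq:LP}
\operatorname{supp}\hat f_k\subseteq[-2^{k+1},2^{k+1}],\qquad\sum_{k\ge0}2^{k(s+1)}\norm{f_k}_{L^1(\R)}\lesssim\norm{f}_{B^{s+1}_{1,1}(I)}.
\end{equation}

\begin{proposition}\label{prop:minimal}
If $\sigma$ is non-polynomial of order $s$, then $B^{s+1}_{1,1}(I)\hookrightarrow\B^s_\sigma(I)$. Equality holds if and only if $[\sigma]_{s,\R}<\infty$.
\end{proposition}
\begin{proof}
Choose a real Schwartz function $\Phi$ with $\hat\Phi=1/(2\pi)$ on $[-2,2]$. The functions in \eqref{eq:LP} satisfy
\[
f_k(x)=\int2^k\Phi(2^k(x-y))f_k(y)\,dy.
\]
For the part $|y|\le2$, use Lemma \ref{lem:lift} with $g=\Phi(3\cdot2^k\,\cdot)$ and $(w,b)=(1/3,-y/3)$. By \eqref{eq:schwartz}, this part has norm $\lesssim2^{k(s+1)}\norm{f_k}_{L^1}$. In the part $|y|>2$ we have $|x-y|\ge1$ for $x\in I$. Its $C^N(I)$ norm is therefore $\lesssim\norm{f_k}_{L^1}$, and \eqref{eq:smooth} applies. Summing over $k$ gives the embedding.

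A change of variables shows that $[\sigma(a\cdot+b)]_{s,I}=|a|^s[\sigma]_{s,aI+b}$. If $[\sigma]_{s,\R}<\infty$, Minkowski's inequality therefore gives the reverse embedding. If the reverse embedding holds, then $R^s[\sigma]_{s,[-R,R]}\lesssim(1+R)^s$, and monotone convergence gives $[\sigma]_{s,\R}<\infty$.
\end{proof}

All derivatives of $\tanh$ of positive order are integrable. Hence $\omega_{n+1}(\tanh,h;\R)\lesssim\min(h,h^{n+1})$, and $[\tanh]_{s,\R}<\infty$ because $0<s<n$. Thus $\B^s_{\tanh}(I)=B^{s+1}_{1,1}(I)$. This proves point 1 of Theorem \ref{th:main} for $d=1$, and Proposition \ref{prop:reduction} transfers it to all $d$.

\begin{corollary}\label{cor:cos}
If $\sigma$ is non-polynomial of order $s$, then $\B^{s+1}_{\cos}\hookrightarrow\B^s_\sigma$. In particular, $C^N(\X)\hookrightarrow\B^s_\sigma$ for integers $N>s+1+d$.
\end{corollary}
\begin{proof}
We have $\omega_{n+1}(\cos(R\,\cdot),h;I)\lesssim\min(1,Rh)^{n+1}$, so $[\cos(R\,\cdot)]_{s,I}\lesssim R^{s+1}$. Now apply Propositions \ref{prop:minimal} and \ref{prop:reduction}. Fourier inversion of a compactly supported extension gives $C^N(\X)\hookrightarrow\B^{s+1}_{\cos}$.
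\end{proof}

\section{Embeddings to and from Barron spaces with \texorpdfstring{$\repu$}{RePU}}\label{sec:repu}
Throughout this section $\sigma$ is non-polynomial of order $s$. We compare $\B^s_\sigma$ first with $\RP{r}$ for $r>s$, and then with $\RP{s}$ in both directions.

\subsection{Position in the hierarchy}
Let $r>0$ and let $m>r+1$ be an integer. Then $\Delta_1^m\repu_r(x)=O(|x|^{r-m})$ is integrable, so $\norm{\Delta_h^m\repu_r}_{L^1(\R)}=c\,h^{r+1}$ by homogeneity. Integrating over neurons gives
\begin{equation}\label{eq:modulus}
\omega_m(f,h;I)\lesssim h^{r+1}\norm{f}_{\RP{r}(I)}.
\end{equation}

\begin{proposition}\label{prop:hierarchy}
For $r>s$ we have $\RP{r}\hookrightarrow\B^s_\sigma$ and $\B^s_\sigma\not\subseteq\RP{r}$.
\end{proposition}
\begin{proof}
We have $\omega_{n+1}(\repu_r,h;I)\lesssim\min(1,h)^{\min(r,n)+1}$. This follows from \eqref{eq:modulus} if $r<n$, and from the bounded variation of $\partial^n\repu_r$ on $I$ if $r\ge n$. Hence $\repu_r\in B^{s+1}_{1,1}(I)\subseteq\B^s_\sigma(I)$. By homogeneity, the supremum in \eqref{eq:constant} equals $\norm{\repu_r}_{\B^s_\sigma(I)}$, which gives the embedding.

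Suppose the reverse inclusion holds. Applying \eqref{eq:modulus} to $\sigma(R\,\cdot)$ with step $h/R$ gives $\omega_m(\sigma,h;[-R,R])\lesssim h^{r+1}R^{s-r}$ for $R\ge1$. Letting $R\to\infty$ shows that $\sigma$ is a polynomial, a contradiction.
\end{proof}

\subsection{Embeddings into \texorpdfstring{$\RP{s}$}{the RePU space}}
Sums over $j$ and $l$ run over $E_s$. For $x\in I$ and $|y|\le2$ put $\tau_j(x,y)=\rho_j(x-y)$. For $|y|>2$, let $\tau_j(\cdot,y)$ be $\rho_j(\cdot-y)$ minus its Taylor polynomial of degree $n-1$ at $x=0$. For $\nu\in\M(\R)$ put
\[
S_j\nu(x)=\int\tau_j(x,y)\,d\nu(y),\qquad x\in I.
\]
For $a>0$ and $b\in\R$, let $\nu^{a,b}$ be the push-forward of $\nu$ along $y\mapsto(y-b)/a$.

\begin{lemma}\label{lem:S}\leavevmode
\begin{enumerate}
\item[(i)] $\norm{S_j\nu}_{\RP{s}(I)}\lesssim\int(1+|y|)^{s-n}\,d|\nu|(y)\le\norm{\nu}$.
\item[(ii)] For $f\in\RP{s}(I)$ there are $\gamma_j\in\M(\R)$ with $\norm{\gamma_j}\le\norm{f}_{\RP{s}(I)}$ and $f-\sum_jS_j\gamma_j\in\Pi$.
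\item[(iii)] If \eqref{eq:M} holds, then for $a>0$ and $b\in\R$ there is $p_{a,b}\in\Pi$ with
\begin{equation}\label{eq:zoom}
a^{-s}\sigma(a\cdot+b)-p_{a,b}=\sum_jS_j\nu_j^{a,b}\qquad\text{on }I.
\end{equation}
The polynomials $p_{R,0}$, $R\ge1$, are bounded in $\Pi$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For $|y|\le2$ use $\rho_j(x-y)=\repu_s(x-y)+(-1)^j\repu_s(y-x)$. For $|y|>2$, Taylor's theorem gives $\norm{\tau_j(\cdot,y)}_{C^N(I)}\lesssim|y|^{s-n}$ for each $N$, and we use \eqref{eq:smooth} for $\repu_s$.

(ii) Represent $f$ by a measure $\mu$ of cost at most $2\norm{f}_{\RP{s}(I)}$. Neurons with $w=0$ are constant, and for $w\ne0$,
\[
\repu_s(wx+b)=\tfrac12|w|^s\big(\rho_0(x+b/w)+\sgn(w)\rho_1(x+b/w)\big).
\]
Let $\gamma_j$ be the push-forward of $\frac12\sgn(w)^j|w|^s\mu$ along $(w,b)\mapsto-b/w$. Since $\rho_j\in\Pi$ for $j\notin E_s$, the functions $f$ and $\sum_jS_j\gamma_j$ have the same $n$th differences on $I$.

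(iii) By \eqref{eq:M} and homogeneity, $a^{-s}\sigma(a\cdot+b)$ and $\sum_jS_j\nu_j^{a,b}$ have the same $n$th differences on $I$. For $b=0$ and $a\ge1$, both are uniformly bounded on $I$, and so is their difference.
\end{proof}

For non-integer $s$ the measures $\gamma_j$ need not be unique. The next lemma, proven in the appendix, shows that their singular parts in $(-1,1)$ are.

\begin{lemma}\label{lem:riesz}
If $\gamma_j\in\M(\R)$ and $\sum_jS_j\gamma_j$ is smooth on $(-1,1)$, then each $\gamma_j$ is absolutely continuous on $(-1,1)$.
\end{lemma}

\begin{proposition}\label{prop:into}
$\B^s_\sigma\hookrightarrow\RP{s}$ if and only if \eqref{eq:M} holds for some $\nu_j\in\M(\R)$. In that case, $\B^s_\sigma\hookrightarrow\B^\circ_s$ if and only if each $\nu_j$ is absolutely continuous.
\end{proposition}
\begin{proof}
Put $f_R=R^{-s}\sigma(R\,\cdot)$ for $R\ge1$. By Proposition \ref{prop:reduction}, the first embedding holds exactly when the $f_R$ are bounded in $\RP{s}(I)$. Under \eqref{eq:M} they are bounded, by Lemma \ref{lem:S}(i) and (iii).

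Conversely, suppose they are bounded. Apply Lemma \ref{lem:S}(ii) to $f_R$, and push the resulting measures forward along $y\mapsto Ry$. This gives uniformly bounded measures $\nu_{j,R}$ with
\[
\Delta_h^n\sigma(x)=\sum_j\int(\Delta_h^n\rho_j)(x-y)\,d\nu_{j,R}(y)\qquad\text{whenever }|x|+nh\le R.
\]
Since $n>s$, we have $\Delta_h^n\rho_j\in C_0(\R)$. Weak* limits along a sequence $R\to\infty$ thus satisfy \eqref{eq:M}.

If each $\nu_j$ has a density, approximate the density of $\nu_j^{R,0}$ in $L^1$ by functions in $C_c^\infty(\R)$. Their images under $S_j$ are smooth on $I$. Smooth functions lie in $\B^\circ_s(I)$, by \eqref{eq:smooth} and the density of polynomials in $C^N(I)$. Lemma \ref{lem:S}(i) and \eqref{eq:zoom} give $f_R\in\B^\circ_s(I)$, and Proposition \ref{prop:reduction} gives $\B^s_\sigma\hookrightarrow\B^\circ_s$.

Finally, let $\B^s_\sigma\hookrightarrow\B^\circ_s$ and $\varepsilon>0$. Choose a polynomial $p$ with $\norm{f_R-p}_{\RP{s}(I)}\le\varepsilon$, and let $\gamma_j$ be the measures of Lemma \ref{lem:S}(ii) for $f_R-p$. Then $\sum_jS_j(\nu_j^{R,0}-\gamma_j)$ is a polynomial. By Lemma \ref{lem:riesz}, the singular part of $\nu_j$ on $(-R,R)$ has total variation at most $\norm{\gamma_j}\le\varepsilon$. As $R$ and $\varepsilon$ are arbitrary, it vanishes.
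\end{proof}

\begin{remark}
If parameters are restricted to $\{\theta_{w,b}\le R\}$, Lemma \ref{lem:lift} shows that the resulting space embeds into $\RP{s}$ exactly when $\sigma(R\,\cdot)\in\RP{s}(I)$. By Lemma \ref{lem:S}, this means $\sigma(R\,\cdot)\in\Pi+\sum_jS_j\M(\R)$. This is the exact condition in the bounded setting of \citet{HSSB}.
\end{remark}

\subsection{The reverse embeddings}
We need two lemmas. The first is the iteration familiar from the open mapping theorem.

\begin{lemma}\label{lem:iteration}
Let $Y$ be $\B^s_\sigma$ or $\V^s_\sigma$. If $g\in Y(I)$ and $\norm{\repu_s-g}_{\RP{s}(I)}\le\frac14$, then $\RP{s}\hookrightarrow Y$ with norm at most $4\norm{g}_{Y(I)}$.
\end{lemma}
\begin{proof}
Let $\norm{f}_{\RP{s}}=1$. Represent $f$ by a measure on $\{\theta_{w,b}=1\}$ of total variation at most $2$, and substitute $\repu_s=g+(\repu_s-g)$. Lemma \ref{lem:lift} gives $f=f_0+f_1$ with $\norm{f_0}_Y\le2\norm{g}_{Y(I)}$ and $\norm{f_1}_{\RP{s}}\le\frac12$. Repeat with $f_1$, and so on. The remainders tend to zero uniformly, and the other terms form a geometrically convergent series in $Y$.
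\end{proof}

\begin{lemma}\label{lem:closure}
$\B^\circ_s\hookrightarrow\B^s_\sigma$ if and only if $\RP{s}\hookrightarrow\V^s_\sigma$, with the same constant.
\end{lemma}
\begin{proof}
Let $\varphi$ be a smooth probability density supported in the interior of $\X$. For $0<\varepsilon<1$ put
\[
T_\varepsilon f(x)=\int f((1-\varepsilon)x+\varepsilon y)\varphi(y)\,dy.
\]
The parameter map $(w,b)\mapsto((1-\varepsilon)w,b+\varepsilon\ip{y}{w})$ does not increase $\theta_{w,b}$, so $T_\varepsilon$ is a contraction on every Barron space. It is also bounded from $C(\X)$ to every $C^N(\X)$, and hence to $\B^s_\sigma$ by Corollary \ref{cor:cos}. Passing to uniform limits gives
\[
\norm{T_\varepsilon f}_{\B^s_\sigma}\le\norm{f}_{\V^s_\sigma}.
\]
For a polynomial $p$ we have $T_\varepsilon p\to p$ in $C^N(\X)$, so $\norm{p}_{\B^s_\sigma}\le\norm{p}_{\V^s_\sigma}$. By density and completeness, the second embedding implies the first.

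Conversely, let $f\in\RP{s}$. The functions $T_\varepsilon f$ are smooth, so they lie in $\B^\circ_s$ by Corollary \ref{cor:cos} for $\repu_s$. They have norm at most $\norm{f}_{\RP{s}}$ and converge uniformly to $f$. Thus the first embedding implies the second.
\end{proof}

\begin{proposition}\label{prop:reverse}
Assume \eqref{eq:M}. Then $\B^s_\sigma=\RP{s}$ if and only if each $\nu_j$ has an atom. Furthermore, $\V^s_\sigma=\RP{s}$ if and only if each $\nu_j$ has an atom or non-zero total mass.
\end{proposition}
\begin{proof}
By Proposition \ref{prop:into} and $\V^s_{\repu_s}=\RP{s}$, both $\B^s_\sigma$ and $\V^s_\sigma$ embed into $\RP{s}$.

\emph{Sufficiency.} Let $Y$ be either space, and let $Z$ be the closure of $Y(I)$ in $\RP{s}(I)$. The subspace $Z$ contains the polynomials and is invariant under $x\mapsto-x$. By Lemma \ref{lem:iteration} and $\repu_s=(\rho_0+\rho_1)/2$, it suffices to show that $\rho_j\in Z$ for each $j\in E_s$.

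Suppose $\nu_j(\{b\})\ne0$. By \eqref{eq:zoom} and Lemma \ref{lem:S}(i),
\[
\Big\lVert a^{-s}\sigma(a\cdot+b)-p_{a,b}-\sum_l\nu_l(\{b\})\rho_l\Big\rVert_{\RP{s}(I)}
\lesssim\sum_l\int_{y\ne b}\Big(1+\frac{|y-b|}{a}\Big)^{s-n}d|\nu_l|(y).
\]
The right side tends to zero as $a\to0$. Hence $\sum_l\nu_l(\{b\})\rho_l\in Z$, and taking the even or odd part gives $\rho_j\in Z$.

Suppose instead that $\nu_j(\R)\ne0$ and $Y=\V^s_\sigma$. The functions
\[
R^{-s}\sigma(R\,\cdot)-p_{R,0}=\sum_l\int\tau_l(\cdot,y/R)\,d\nu_l(y),\qquad R\ge1,
\]
are bounded in $\B^s_\sigma(I)$. By dominated convergence, they tend uniformly to $\sum_l\nu_l(\R)\rho_l$ as $R\to\infty$. This limit belongs to $Y(I)$, and again $\rho_j\in Z$.

\emph{Necessity of an atom.} Fix $j\in E_s$. Since $\rho_j\notin\Pi$ on $(-1,1)$, some $\kappa\in C_c^\infty(-1,1)$ annihilates $\Pi$ and has $\int\rho_j\kappa=1$. After symmetrizing, $\kappa$ has the parity of $\rho_j$. For $0<r\le1$ put
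\[
J_r(f)=r^{-s}\int f(rx)\kappa(x)\,dx,\qquad\text{so that }J_r(\rho_j)=1.
\]
The functions $K_l(y)=\int\rho_l(x-y)\kappa(x)\,dx=\int\tau_l(x,y)\kappa(x)\,dx$ are smooth, are $O(|y|^{s-n})$ at infinity, and satisfy $K_l(0)=\delta_{jl}$. By \eqref{eq:zoom},
\begin{equation}\label{eq:W}
W(a,b):=a^{-s}\int\sigma(ax+b)\kappa(x)\,dx=\sum_l\int K_l\Big(\frac{y-b}{a}\Big)d\nu_l(y).
\end{equation}
Thus $W$ is bounded, and $W(a,b)\to\nu_j(\{b\})$ as $a\to0$. If $\mu$ represents $f\in\B^s_\sigma(I)$ at finite cost, then
\begin{equation}\label{eq:J}
J_r(f)=\int_{w\ne0}\sgn(w)^j\,|w|^s\,W(r|w|,b)\,d\mu(w,b).
\end{equation}
If $\nu_j$ has no atom, dominated convergence gives $J_r(f)\to0$ as $r\to0$. Therefore $\rho_j\notin\B^s_\sigma(I)$. By restriction, $x\mapsto\rho_j(x_1)$ lies in $\RP{s}\setminus\B^s_\sigma$.

\emph{Necessity of an atom or non-zero mass.} Suppose that $\nu_j$ has no atom and $\nu_j(\R)=0$. We now need a bound that is uniform on the unit ball, and we obtain it by averaging over scales. The functional
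\[
L_T=\frac1T\int_{\e^{-T}}^1J_r\,\frac{dr}{r}
\]
is continuous on $C(I)$, and $L_T(\rho_j)=1$. By \eqref{eq:J} and passage to uniform limits,
\[
|L_T(f)|\le\varepsilon_T\norm{f}_{\V^s_\sigma(I)},\qquad
\varepsilon_T:=\sup_{c>0,\,b\in\R}\frac1T\int_{c\e^{-T}}^c|W(a,b)|\,\frac{da}{a}.
\]
The function $F(y)=\nu_j((-\infty,y])$ belongs to $C_0(\R)$. The kernels $\tilde K_l=K_l-\delta_{jl}\mathbf 1_{[-1,1]}$ vanish at $0$ and satisfy $\int|\tilde K_l(y)|\,dy/|y|<\infty$. So \eqref{eq:W} and Tonelli's theorem give
\[
W(a,b)=F(b+a)-F(b-a)+\tilde W(a,b),\qquad C:=\sup_b\int_0^\infty|\tilde W(a,b)|\,\frac{da}{a}<\infty.
\]
For $F_1\in C^1_c(\R)$, splitting the integral at $a=1$ shows that
\[
\int_0^\infty|F_1(b+a)-F_1(b-a)|\,\frac{da}{a}\le2\norm{\partial F_1}_\infty+2\norm{F_1}_{L^1}=:C_1.
\]
Hence $\varepsilon_T\le2\norm{F-F_1}_\infty+(C+C_1)/T$. Since $C_c^1(\R)$ is dense in $C_0(\R)$, we get $\varepsilon_T\to0$ as $T\to\infty$. Thus $\rho_j\notin\V^s_\sigma(I)$, and restriction gives $\V^s_\sigma\ne\RP{s}$.
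\end{proof}

Propositions \ref{prop:into} and \ref{prop:reverse} and Lemma \ref{lem:closure} prove point 2 of Theorem \ref{th:main}. The constants are independent of $d$, since the function $g$ in Lemma \ref{lem:iteration} is univariate. Point 3 is Proposition \ref{prop:hierarchy}.

For example, let $\varphi\in C_c^\infty(\R)$ be a probability density. The activation function $\repu_s*\varphi$ has $d\nu_j=\frac12\varphi\,dx$, so its Barron space of order $s$ is $\B^\circ_s$. For non-integer $s$, the function $|x|^s$ has $\nu_0=\delta_0$ and $\nu_1=0$. Its Barron space is strictly smaller than $\RP{s}$ and is not comparable with $\B^\circ_s$.

\section{Classification of Lipschitz activation functions}\label{sec:lip}
We now take $s=1$, so that $n=2$ and $E_1=\{0\}$.

\begin{proof}[Proof of Theorem \ref{th:lip}]
A non-affine Lipschitz function is not a polynomial. Point 1 of Theorem \ref{th:main} therefore gives $\B_{\tanh}\hookrightarrow\B_\sigma$ and the first row.

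The hat functions $H_h=\Delta_h^2\rho_0/(2h^2)$ form an approximate identity, and $\Delta_h^2\sigma=h^2H_h*\partial^2\sigma$. So \eqref{eq:M} says precisely that $\partial^2\sigma=2\nu_0$. The atoms of this measure are the jumps of $\partial\sigma$, and its total mass is $\partial\sigma(+\infty)-\partial\sigma(-\infty)$. Point 2 with (a) gives the third row. Since $\partial^2\soft$ is a probability density, (b) and (c) give $\B_{\soft}=\B^\circ_1$, and then the second row. The second row for $\sigma=\tanh$ and the third for $\sigma=\soft$ give the strict inclusions.
\end{proof}

For $d=1$, the space $\B_{\relu}$ consists of the functions whose derivative has bounded variation \citep{SX23}. The three spaces are then $B^2_{1,1}(I)$, $W^{2,1}(I)$ and $\{f:\partial f\in BV(I)\}$.

\subsection{Three classes of activation functions}
\begin{corollary}\label{cor:three}
Let $\sigma$ be Lipschitz and non-affine. Suppose that $\partial^2\sigma$ is the sum of finitely many point masses and a function $q$ of bounded variation with $\int|q(y)|\log(2+|y|)\,dy<\infty$. Then
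\[
\B_\sigma=\begin{cases}
\B_{\relu}&\text{if }\sigma\notin C^1(\R),\\
\B_{\soft}&\text{if }\sigma\in C^1(\R)\text{ and }\partial\sigma(+\infty)\ne\partial\sigma(-\infty),\\
\B_{\tanh}&\text{if }\sigma\in C^1(\R)\text{ and }\partial\sigma(+\infty)=\partial\sigma(-\infty).
\end{cases}
\]
\end{corollary}
\begin{proof}
Only the last case needs an argument. There $\partial^2\sigma=q$ and $\int q=0$. Bounded variation gives $\omega_3(\sigma,h;\R)\lesssim h^3$, which controls the range $h\le1$ in $[\sigma]_{1,\R}$. Moreover,
\[
\norm{\Delta_u^2\sigma}_{L^1}\le u^2\int|q(y)|\,\norm{H_u(\cdot-y)-H_u}_{L^1}\,dy\le2\int|q(y)|\min(u^2,u|y|)\,dy.
\]
The right side increases with $u$, so
\[
\int_1^\infty\frac{\omega_3(\sigma,h;\R)}{h^3}\,dh\le4\int|q(y)|\int_1^\infty\min\Big(\frac1h,\frac{|y|}{h^2}\Big)dh\,dy\lesssim\int|q(y)|\log(2+|y|)\,dy.\qedhere
\]
\end{proof}

Thus leaky ReLU, ReLU6, hard tanh and HardSwish generate $\B_{\relu}$. GELU, SiLU, Mish and the $C^1$ version of ELU generate $\B_{\soft}$. The logistic function, $\arctan$, erf, softsign, the Gaussian and the cardinal B-splines of degree at least two generate $\B_{\tanh}$. In particular, the embedding $\B_{\tanh}\hookrightarrow\B_{\arctan}$ of \citet{HSSB} is an equality, and their chain of B-spline spaces is constant from degree two onwards.

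\subsection{Intermediate spaces}
The logarithmic moment in Corollary \ref{cor:three} cannot be omitted.

\begin{proposition}
For $0<\alpha<1$, let $\sigma_\alpha$ be a primitive of $\tanh(x)\,(\log(\e+x^2))^{-\alpha}$. The spaces $\B_{\sigma_\alpha}$ are pairwise distinct and lie between $\B_{\tanh}$ and $\B_{\soft}$.
\end{proposition}
\begin{proof}
The inclusions follow from Theorem \ref{th:lip}, since $\partial^2\sigma_\alpha\in L^1(\R)$. To separate the spaces it suffices, by Proposition \ref{prop:reduction}, to take $d=1$. We show that for $T\ge1$ the functional
\[
D_T(f)=\int_{\e^{-T}}^1\big(\partial f(y)-\partial f(-y)\big)\frac{dy}{y}
\]
has norm comparable to $T^{1-\alpha}$ on $\B_{\sigma_\alpha}(I)$. On a neuron,
\[
|D_T(\sigma_\alpha(w\cdot+b))|\le|w|\int_{|w|\e^{-T}}^{|w|}|\partial\sigma_\alpha(b+y)-\partial\sigma_\alpha(b-y)|\,\frac{dy}{y}.
\]
Put $c=1+|b|$. The range $y\le c/2$ contributes $O(1)$ to the integral, because $|\partial^2\sigma_\alpha(x)|\lesssim(1+|x|)^{-1}$. So does $c/2\le y\le2c$, because $|\partial\sigma_\alpha|\le1$. For $y\ge2c$ we have $|\partial\sigma_\alpha(b\pm y)|\le(\log y)^{-\alpha}$, and this range contributes at most $2\int_0^Tv^{-\alpha}dv$. Integrating over neurons gives the upper bound. The neuron with $(w,b)=(\e^T,0)$ gives the lower bound.
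\end{proof}

\section{Embeddings of spectral Barron spaces}\label{sec:spectral}
For $r>0$, the space $\B_{\FS,r}$ consists of the real functions on $\X$ with finite norm
\[
\norm{f}_{\B_{\FS,r}}=\inf\Big\{\int(1+\norm{\xi}_{\ell^1})^r|\hat f_e(\xi)|\,d\xi:\ f_e\in L^1(\R^d),\ f_e|_\X=f\Big\}.
\]
It is known to be a Barron space \citep{SX23,LZ}. We include the short argument to keep track of the constants.

\begin{lemma}\label{lem:spectral}
$\norm{f}_{\B_{\FS,r}}\le\norm{f}_{\B^r_{\cos}}\le(1+\pi)^r\norm{f}_{\B_{\FS,r}}$.
\end{lemma}
\begin{proof}
The second inequality follows from $f(x)=\int|\hat f_e(\xi)|\cos(\ip{x}{\xi}+\arg\hat f_e(\xi))\,d\xi$. For the first, multiply a cosine representation of $f$ by a Schwartz function $Q$ that equals $1$ on $\X$. The weight is submultiplicative, so this costs at most the factor $\int(1+\norm{\xi}_{\ell^1})^r|\hat Q|\,d\xi$. Take $Q=G_L+(1-G_L)Q_0$, where $G_L(x)=\e^{-|x|^2/L^2}$ and $Q_0\in C_c^\infty(\R^d)$ equals $1$ on $\X$. The factor tends to $1$ as $L\to\infty$.
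\end{proof}

By Proposition \ref{prop:reduction}, it remains to find the cost of a single cosine.

\begin{proposition}\label{prop:cos}
Let $\sigma$ be non-polynomial of order $s$. For all large $\lambda$,
\[
\tfrac14\le M_\sigma(\lambda)\,\norm{\cos(\lambda\,\cdot)}_{\B^s_\sigma(I)}\lesssim1.
\]
\end{proposition}
\begin{proof}
Write $M=M_\sigma(\lambda)$. Every $f$ satisfies $|\int f(x)\chi(x)\e^{-i\lambda x}dx|\le M\norm{f}_{\B^s_\sigma(I)}$. For $f=\cos(\lambda\,\cdot)$ the integral tends to $\frac12$, which gives the lower bound. With Corollary \ref{cor:cos} it also gives $M\gtrsim\lambda^{-s-1}$.

For the upper bound, choose $g=(1+|a_0|+|b_0|)^{-s}\sigma(a_0\cdot+b_0)$ with $|\int g(y)\chi(y)\e^{-i\lambda y}dy|\ge M/2$. Then $|g(y)|\lesssim(1+|y|)^s$ uniformly in $\lambda$. Write $\chi(y)=\int v(z)\e^{-izy}dz$. Put $v_\lambda(z)=v(z)\beta(z/\lambda)$, where $\beta\in C_c^\infty(-\frac12,\frac12)$ equals $1$ near $0$. Every Schwartz seminorm of $v-v_\lambda$ decays faster than any power of $\lambda$. Hence, for $u=v_\lambda(\cdot-\lambda)$ and large $\lambda$, the function $\eta$ of Lemma \ref{lem:ridgelet} satisfies $|\int g\eta|\ge M/4$.

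Apply that lemma with $G(x)=G_0(x)\e^{i\lambda x}$, where $G_0\in C_c^\infty(\R)$ equals $1$ on $I$. With $a=1+\alpha/\lambda$,
\[
k(a,b)=\lambda\e^{-i\lambda b}\int A(z,\alpha)\e^{-izb}\,dz,\qquad
A(z,\alpha)=\Big(1+\frac z\lambda\Big)v_\lambda(z)\,\hat G_0\Big(z+\alpha\Big(1+\frac z\lambda\Big)\Big).
\]
On the support of $v_\lambda$ we have $\frac12\le1+z/\lambda\le\frac32$, so $|\alpha|\le2|z|+2|z+\alpha(1+z/\lambda)|$. Therefore $A$ and each of its $z$-derivatives are $O((1+|z|+|\alpha|)^{-N})$ for every $N$, uniformly in $\lambda\ge1$. Integration by parts gives $|k(a,b)|\lesssim\lambda(1+|\alpha|)^{-N}(1+|b|)^{-N}$. Since $da=d\alpha/\lambda$,
\[
\iint(1+|a|+|b|)^s|k(a,b)|\,da\,db\lesssim1.
\]
Divide \eqref{eq:ridgelet} by $\int g\eta$ and take real parts. This represents $\cos(\lambda x)$ on $I$ by neurons with parameters $(a_0a,a_0b+b_0)$. These satisfy
\[
1+|a_0a|+|a_0b+b_0|\le(1+|a_0|+|b_0|)(1+|a|+|b|),
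\]
so the cost is $\lesssim1/M$.
\end{proof}

Lemma \ref{lem:spectral} and Propositions \ref{prop:reduction} and \ref{prop:cos} give the equivalence in point 4 of Theorem \ref{th:main}. Corollary \ref{cor:cos} gives the embedding for $r\ge s+1$. Under \eqref{eq:M}, an embedding $\B_{\FS,r}\hookrightarrow\B^s_\sigma$ implies $\norm{\cos(\lambda\,\cdot)}_{\RP{s}(I)}\lesssim\lambda^r$ for $\lambda\geq1$. Since $\Delta_{\pi/\lambda}^m\cos(\lambda\,\cdot)=(-2)^m\cos(\lambda\,\cdot)$, inequality \eqref{eq:modulus} for $\RP{s}$ gives $1\lesssim\lambda^{r-s-1}$ for large $\lambda$. Hence $r\ge s+1$, and the proof of Theorem \ref{th:main} is complete.

As a special case we obtain, on the cube, the embeddings conjectured by \citet{Wu}.

\begin{corollary}
For all real $0<\delta<s$ we have $\B_{\FS,s+1}\hookrightarrow\RP{s}\hookrightarrow\B_{\FS,s-\delta}$, with constants independent of $d$.
\end{corollary}
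\begin{proof}
Use point 4 for $\repu_s$, and point 3 for $\cos$ with order $s-\delta$ together with Lemma \ref{lem:spectral}.
\end{proof}

\section{Discussion and conclusion}
Below $\B_{\relu}$, two features of an activation function matter most. A kink allows $\relu$ to be represented exactly. Unequal slopes at infinity allow it to be approximated at bounded cost. If both are absent, then even approximation at bounded cost is impossible, by point 2(b). This explains why closed convex hulls, as in \citep{NN}, identify GELU and SiLU with $\relu$, although their Barron spaces are strictly smaller.

The classification also shows that there is no general inclusion between $\B_\zeta$ and $\B_{\partial\zeta}$. For $\zeta=\soft$ we have $\B_{\partial\zeta}=\B_{\tanh}\subsetneq\B_\zeta$. For the ELU with $\partial\zeta(x)=\min(1,\e^x)$ we have $\B_\zeta\subsetneq\B_{\relu}=\B_{\partial\zeta}$. Proposition 3.2 of \citet{HSSB}, which asserts $\B_\zeta\subseteq\B_{\partial\zeta}$, therefore does not hold as stated. Their main theorem does not depend on it.

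Our results have two limitations. We have not treated the order $s=0$, where the Heaviside function is discontinuous. Also, \eqref{eq:constant} decides every embedding but is not always easy to evaluate. In particular, we have no explicit criterion for $\RP{s}\hookrightarrow\B^s_\sigma$ when $\sigma$ violates \eqref{eq:M}.

\begin{thebibliography}{99}
\bibitem[Bui and Laugesen(2006)]{BL} H.-Q. Bui and R. S. Laugesen. Affine synthesis and coefficient norms for Lebesgue, Hardy and Sobolev spaces. Preprint.
\bibitem[Cand\`es(1999)]{Can} E. J. Cand\`es. Harmonic analysis of neural networks. \emph{Appl. Comput. Harmon. Anal.} 6, 1999.
\bibitem[Caragea et al.(2023)]{CPV} A. Caragea, P. Petersen and F. Voigtlaender. Neural network approximation and estimation of classifiers with classification boundary in a Barron class. \emph{Ann. Appl. Probab.} 33, 2023.
\bibitem[DeVore and Sharpley(1993)]{DS} R. A. DeVore and R. C. Sharpley. Besov spaces on domains in $\R^d$. \emph{Trans. Amer. Math. Soc.} 335, 1993.
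\bibitem[Heeringa et al.(2024)]{HSSB} T. J. Heeringa, L. Spek, F. Schwenninger and C. Brune. Embeddings between Barron spaces with higher order activation functions. arXiv:2305.15839, version of 2024.
\bibitem[Li and Wang(2026)]{LW} Y. Li and Y. Wang. Sharp embeddings between quasi-Banach Besov spaces and shallow ReLU variation spaces. arXiv:2609.00680.
\bibitem[Li et al.(2020)]{LMW} Z. Li, C. Ma and L. Wu. Complexity measures for neural networks with general activation functions using path-based norms. arXiv:2009.06132.
\bibitem[Lu and Zhang(2026)]{LZ} S. Lu and L. Zhang. On generalized Barron spaces for shallow neural networks. arXiv:2608.06843.
\bibitem[Meyer(1992)]{Mey} Y. Meyer. \emph{Wavelets and Operators}. Cambridge University Press, 1992.
\bibitem[Murata(1996)]{Mur} N. Murata. An integral representation of functions using three-layered networks and their approximation bounds. \emph{Neural Networks} 9, 1996.
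\bibitem[Nakhleh and Nowak(2026)]{NN} J. Nakhleh and R. D. Nowak. Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546.
\bibitem[Rudin(1962)]{Rud} W. Rudin. \emph{Fourier Analysis on Groups}. Interscience, 1962.
\bibitem[Siegel and Xu(2020)]{SX20} J. W. Siegel and J. Xu. Approximation rates for neural networks with general activation functions. \emph{Neural Networks} 128, 2020.
\bibitem[Siegel and Xu(2023)]{SX23} J. W. Siegel and J. Xu. Characterization of the variation spaces corresponding to shallow neural networks. \emph{Constr. Approx.} 57, 2023.
\bibitem[Sonoda and Murata(2017)]{SM} S. Sonoda and N. Murata. Neural network with unbounded activation functions is universal approximator. \emph{Appl. Comput. Harmon. Anal.} 43, 2017.
\bibitem[Triebel(1983)]{Tri} H. Triebel. \emph{Theory of Function Spaces}. Birkh\"auser, 1983.
\bibitem[Vaishampayan and Wojtowytsch(2024)]{VW} M. Vaishampayan and S. Wojtowytsch. Solving the Poisson equation with Dirichlet data by shallow ReLU$^\alpha$-networks: a regularity and approximation perspective. arXiv:2412.07728.
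\bibitem[Wu(2023)]{Wu} L. Wu. Embedding inequalities for Barron-type spaces. arXiv:2305.19082.
\end{thebibliography}

\appendix
\section{Fourier analytic proofs}

\begin{proof}[Proof of Lemma \ref{lem:ridgelet}]
Integrating by parts $N$ times in $z$ gives
\[
(1+|b|)^N|k(a,b)|\lesssim\sum_{m\le N}|a|^m\sup_{z\in\operatorname{supp}u}|\partial^m\hat G(az)|.
\]
The support of $u$ is a compact subset of $(0,\infty)$, so the right side is at most $(1+|a|)^{-N}$ times a Schwartz seminorm of $G$. In particular, the left side of \eqref{eq:ridgelet} converges absolutely. Substituting $y=ax+b$ turns it into $\int g(y)\int k(a,y-ax)\,da\,dy$. By Fubini's theorem and Fourier inversion,
\[
\int k(a,y-ax)\,da=\int u(z)\e^{-izy}\int z\,\hat G(az)\e^{iazx}\,da\,dz=G(x)\eta(y).\qedhere
\]
\end{proof}

The second proof uses the theorem of F. and M. Riesz: a finite complex measure on $\R$ whose Fourier transform vanishes on $[0,\infty)$ is absolutely continuous \citep[Section 8.2]{Rud}.

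\begin{proof}[Proof of Lemma \ref{lem:riesz}]
The parts of the measures outside $[-2,2]$ contribute smooth functions, so we discard them. Put $\gamma_j=0$ for $j\notin E_s$. The tempered distribution $f=\rho_0*\gamma_0+\rho_1*\gamma_1$ is then smooth on $(-1,1)$. On $\xi>0$ we have the classical formulas
\[
\hat\rho_0(\xi)=-\frac{\Gamma(s+1)}{\pi}\sin\Big(\frac{\pi s}{2}\Big)\xi^{-s-1},\qquad
\hat\rho_1(\xi)=-\frac{i\,\Gamma(s+1)}{\pi}\cos\Big(\frac{\pi s}{2}\Big)\xi^{-s-1}.
\]
So on this half-line, $\xi^{s+1}\hat f$ is a non-zero multiple of $\hat\gamma$, where
\[
\gamma=\sin(\pi s/2)\,\gamma_0+i\cos(\pi s/2)\,\gamma_1.
\]
The coefficient of $\gamma_j$ is non-zero for $j\in E_s$, and the $\gamma_j$ are real. It thus suffices to show that $\gamma$ is absolutely continuous on $(-1,1)$.

Let $\beta$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Let $P$ be the Fourier multiplier with symbol $\beta$. The convolution kernel of the symbol $\beta(\xi)\xi^{s+1}$ agrees with a Schwartz function outside any neighbourhood of $0$, so convolution with it preserves local smoothness. Applying this to $f$ shows that $P\gamma$ is smooth on $(-1,1)$.

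For $\varphi\in C_c^\infty(-1,1)$, write $\varphi\gamma=\varphi P\gamma+\varphi(\gamma-P\gamma)$. The first term lies in $C_c^\infty(\R)$. The second has Fourier transform $\hat\varphi*((1-\beta)\hat\gamma)$. Since $(1-\beta)\hat\gamma$ is bounded and supported in $(-\infty,2]$, this convolution and all its derivatives decay rapidly as $\xi\to+\infty$. Hence $\widehat{\varphi\gamma}$ agrees on $[0,\infty)$ with $\hat G$ for some Schwartz function $G$. By the theorem of F. and M. Riesz, $\varphi\gamma-G\,dx$ is absolutely continuous. As $\varphi$ is arbitrary, $\gamma$ is absolutely continuous on $(-1,1)$.
\end{proof}

\end{document}
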